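\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\medskip\noindent{\em\bfseries #1}\ }

\title{Fisher Information Characterizes Public-Private Learning\\ with Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether public data reduces the amount of private data that a task requires has been decided one problem at a time, usually by a fingerprinting lower bound. We give a characterization for all tasks whose private samples are Gaussian with known covariance. The loss, the constraints on the mean, and the relation between the public and private data are arbitrary. The private sample complexity is the minimum of $t+L/\eps$ over accurate \emph{non-private} estimators that use $t$ samples and whose Fisher information has trace $L^2$. This holds up to the square root of a logarithm and an additive term that does not depend on the task. The main step is a dimension-free converse to the fingerprinting method, and it extends to Gaussian linear regression. As an application, we determine the public-private tradeoff for mean estimation under distribution shift in every norm, in terms of a Dirichlet eigenvalue of the unit ball. A large shift makes public data useless in every norm. Under a small shift, the requirement can be on the \emph{product} of the two sample sizes.
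\end{abstract}

\section{Introduction}

Differentially private learning \cite{DMNS} is often carried out with the help of a public dataset, for which no protection is required. The hope is that the two datasets together can solve problems that neither can solve alone. Theory has produced examples in both directions. Public data helps in some problems \cite{BKS,Gan} and does not help in others \cite{Bas,Ull,Low}. Recently Setlur, Thaker, and Ullman \cite{STU} showed that it does not help for isotropic Gaussian mean estimation or linear regression with Euclidean loss, even when the public distribution is shifted.

These examples leave open what separates the two outcomes. There is also an open question of method. The negative results use \emph{fingerprinting} \cite{BUV,DSSUV}, which relies on a single consequence of privacy: the output cannot correlate much with the score of the sample. This is an average-case, first-order property, while differential privacy constrains every event on every pair of neighboring datasets. So if fingerprinting fails to prove a lower bound for some task, there is no evident reason that a private algorithm should exist.

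We show that for Gaussian data such an algorithm does exist. This gives a formula for private sample complexity, and so for the value of public data, in which privacy no longer appears as a constraint.

\subsection{Contributions.}

\head{A Characterization for Every Task.}
The learner has $n$ private samples from $N(\theta,I_d)$ and public data $W$. A \emph{task} specifies which means $\theta$ and laws of $W$ can occur together, and which outputs are then acceptable. This covers estimation, testing and selection under any constraint and any model of shift.

Consider a non-private randomized estimator that sees $W$ and an observation $Z\sim N(\theta,I_d/t)$, which is worth $t$ samples. We call it a \emph{$(t,L)$-estimator} if the Fisher information of its output about $Z$ has expected trace at most $L^2$. Let $\Phi$ be the infimum of $t+L/\eps$ over the $(t,L)$-estimators that solve the task.

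\begin{theorem}[Informal; every task]\label{inf1}
Let $\delta\le\eps^2/d$. To solve a task with $(\eps,\delta)$-differential privacy, $\Omega(\Phi)$ private samples are necessary. With an arbitrarily small constant increase in the failure probability, $O(\Psi\sqrt{\log\Psi})$ are sufficient, where $\Psi=\Phi+2+\log(1/\delta)/\eps^2$.
\end{theorem}

The constants do not depend on the task or on $d$. The lower bound is the fingerprinting argument, and the upper bound is our main result. It says that fingerprinting is \emph{complete}: beyond the stated losses, no other method can prove a better lower bound for any task on Gaussian data. To our knowledge this is new even without public data.

\head{Mean Estimation with Distribution Shift in Every Norm.}
Now let $W$ consist of $m$ samples from $N(\theta+v,I_d)$. Fix a norm with unit ball $K$, assume $\|v\|\le\tau$, and ask for $\|\hat\theta-\theta\|\le\alpha$. By a change of variables this includes every known covariance. Let $g_K$ be the median norm of a standard Gaussian vector, so that the non-private sample complexity is of order $g_K^2/\alpha^2$. Let $\lambda_m(\alpha K)$ be the first Dirichlet eigenvalue of $-\Delta+m\,x\cdot\nabla$ on $\alpha K$, and put
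\begin{equation}\label{eq:N}
N_m(\alpha)=\frac{g_K^2}{\alpha^2}+\frac{\sqrt{\lambda_m(\alpha K)}}{\eps}.
\end{equation}

\begin{theorem}[Informal; mean estimation in every norm]\label{inf2}
The following hold up to constant factors in $\alpha$, logarithmic factors in $n$, and an additive $\log(1/\delta)/\eps$.
\begin{enumerate}
\item If $\tau\lesssim\alpha$, the problem is solvable if and only if $m\gtrsim g_K^2/\alpha^2$ or $n\gtrsim N_m(\alpha)$.
\item If $\tau\gtrsim\alpha$, the problem is solvable if and only if $n\gtrsim N_0(\alpha)$, whatever $m$ is.
\end{enumerate}
\end{theorem}

The large-shift conclusion of \cite{STU} therefore holds in every norm. Under a small shift, the two sources complement each other exactly when $\lambda_m$ falls well below $\lambda_0$ before the public data suffices alone. This does not happen for $\ell_p$ balls with $p$ fixed and finite. It does happen for Euclidean loss when the covariance has eigenvalues $j^{-4/3}$. There, in high dimension and for $m\ll1/\alpha^2$, the requirement is
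\[
n\gtrsim\frac1{\alpha^2}\qquad\text{and}\qquad m\cdot n\gtrsim\frac1{\alpha^3\eps}.
\]

\head{Linear Regression.}
The same quantity governs regression with standard Gaussian covariates and noise.

\begin{theorem}[Informal; every regression task]\label{inf3}
For every task about a regression vector of Euclidean norm at most $1$, the private sample complexity is at least $\Omega(\Phi)-O(d)$ and at most $O(\Psi\log\Psi)$.
\end{theorem}

\head{Proof Techniques.}
We give each possible output a weight, computed from the estimator's likelihoods on large subsets of the data. The weights are stable by construction. The work lies in showing that on Gaussian data they are close to the original likelihoods. For this we combine the log-Sobolev inequality, the log-semiconvexity of Gaussian convolutions, and a three-point form of Gaussian concentration. None of these involves the dimension.

\subsection{Related Work}

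\head{Public-private statistical estimation.}
The closest work is \cite{STU}, which builds on the lower bounds without shift in \cite{Bas,Ull,Low}. Public data is known to remove range assumptions \cite{BKS} and to locate a good region of a non-convex objective \cite{Gan}. Without public data, Dagan et al.\ \cite{Dag} determined the Euclidean rate for every known covariance up to logarithms. That is the case of Theorem~\ref{inf2} where $m=0$ and $K$ is an ellipsoid. Nikolov and Tang \cite{NT} study the optimality of Gaussian noise among unbiased mechanisms.

\head{Fingerprinting and Fisher information.}
We use the score form of fingerprinting \cite{CWZ} and its Bayesian form \cite{Nar}. Bounds on the Fisher information of a private output, combined with the van Trees inequality, appear in \cite{BCO,CCV}. Our Lemma~\ref{lem:fp} is a version of these known bounds. Feldman, Lyu, and Talwar \cite{FLT} recover several fingerprinting bounds through mutual information. All of these arguments give necessary conditions for privacy.

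Fisher information has also been proposed as a measure of privacy \cite{FS,HGM}, and it governs a central limit theorem for noise addition \cite{DSZ}. The use of a squared Dirichlet eigenfunction to minimize it is classical \cite{Bic}; see also \cite{FS}. Hopkins et al.\ \cite{HIKLY} prove an equivalence in a similar spirit between replicable mean estimation and tilings of small surface area.

\head{Generic private algorithms.}
Known transformations start from robust estimators \cite{HKMN,AUZ}, replicable algorithms \cite{Bun}, very accurate distribution learners \cite{Afz}, or algorithms that are stable under all small deletions \cite{Gha}. Ours starts from an average bound on one derivative. Its design borrows large subsets from \cite{Gha}, Lipschitz extension of output probabilities from \cite{BCSZ}, and propose-test-release from \cite{DL}.

\section{Technical Overview}

\head{Fingerprinting Measures Fisher Information.}
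A fingerprinting proof studies the statistic $\sum_i\ip{\phi(Y)}{X_i-\theta}$, where $Y$ is the output. The usual choice is $\phi(Y)=\hat\theta-\theta$. Among all $\phi$ with $\E|\phi(Y)|^2\le1$, the largest expectation of this statistic is the square root of the trace of the Fisher information of $Y$. Privacy bounds it by $O(n\eps)$. A private algorithm is therefore an $(O(n),O(n\eps))$-estimator.

\head{Reversing the Argument (Thm~\ref{inf1}).}
Let $F_y(x)$ be the probability that a $(t,L)$-estimator outputs $y$ when the sample mean is $x$. We know only that $|\nabla\log F_y|\lesssim L$ at typical pairs $(x,y)$. Replacing a record, even by a typical one, moves the mean by about $\sqrt d/n$. So even a global Lipschitz bound, used directly, would lose a factor $\sqrt d$.

Deleting $j$ records moves the mean by a Gaussian vector of variance about $j/n^2$ per coordinate. We show that the points where $F_y$ is large and has a small logarithmic gradient are not too rare under this Gaussian. By concentration, \emph{all} of the $\binom nj$ perturbed means lie within distance $O(j\sqrt{\log n}/n)$ of such a point. Semiconvexity then shows that each deletion lowers $\log F_y$ by about $L\sqrt{\log n}/n$ at most. This is below $\eps$ at the claimed sample size.

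To protect arbitrary datasets, we let each output $y$ discard a few records of its own choosing, at an exponential penalty. This could inflate the total weight, since the number of outputs is unbounded. However, a subset can support a large weight for $y$ only if two independent blocks inside it both do. A three-point inequality shows that the discarded block then supports nearly the same weight, with an error that can be summed over all $y$.

\head{Incorporating Public Data and Distribution Shift (Thm~\ref{inf2}).}
Under a flat prior, unshifted public data leaves a Gaussian posterior of precision $m$. An accurate output must confine this posterior to a translate of $\alpha K$. The Fisher information needed to do so is a Dirichlet energy, which gives the lower bound. For the upper bound we take the public mean and correct it by a random vector built from the corresponding eigenfunction.

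\head{Extending to Linear Regression (Thm~\ref{inf3}).}
Tilting a regression sample exponentially in its label turns the covariate into a spherical Gaussian with mean proportional to $\theta$. Rejection sampling performs this tilt one record at a time, so it preserves privacy.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $g$ for a standard Gaussian vector, and $P_s$ for convolution with $N(0,sI_d)$. Throughout, $0<\eps\le1$ and $0<\delta\le\min\{1/2,\eps^2/d\}$. The condition $\delta\le\eps^2/d$, also assumed in \cite{STU}, is used only for lower bounds.

\begin{definition}[Privacy with public data]
An algorithm $M$ is $(\eps,\delta)$-DP if $\Pr[M(X,w)\in S]\le e^\eps\Pr[M(X',w)\in S]+\delta$ for every public input $w$, every event $S$, and all private datasets $X,X'$ that differ in one record.
\end{definition}

\begin{definition}[Task]
A task consists of a countable output set $\mathcal Y$ and a family of instances $(\theta,Q,\mathcal G)$. In an instance, the private records are i.i.d.\ $N(\theta,I_d)$, the public data $W\sim Q$ is independent of them, and the algorithm fails unless its output is in $\mathcal G\subseteq\mathcal Y$. Let $n^*(\beta)$ be the least $n\ge1$ for which an $(\eps,\delta)$-DP algorithm fails with probability at most $\beta$ on every instance.
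\end{definition}

Algorithms may also output a failure symbol $\perp$. For estimation we take $\mathcal Y=\mathbb Q^d$, which costs an arbitrarily small rounding error.

\begin{definition}[Fisher complexity]
A \emph{kernel} is a family of measurable functions $q_y(z,w)\ge0$, locally Lipschitz in $z\in\R^d$, with $\sum_yq_y=1$. With the convention $0/0=0$, let
\[
I_q(z,w)=\sum_y\frac{|\nabla_zq_y(z,w)|^2}{q_y(z,w)}.
\]
Run at precision $t>0$, the kernel receives $Z\sim N(\theta,I_d/t)$, independent of $W$, and outputs $y$ with probability $q_y(Z,W)$. It is a \emph{$(t,L)$-estimator} if $\E I_q(Z,W)\le L^2$ on every instance. Let $\Phi(\beta)$ be the infimum of $t+L/\eps$ over $(t,L)$-estimators that fail with probability at most $\beta$ on every instance.
\end{definition}

We use the following standard results; see \cite{Led,And,BL}.

\begin{fact}\label{fact}
Let $\mu=N(x,\sigma^2I_d)$ and let $\nu\ll\mu$ be a probability measure.
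\begin{enumerate}
\item[(a)] (Concentration.) $\mu(A)\mu(B)\le\exp(-\dist(A,B)^2/4\sigma^2)$ for Borel sets $A,B$. A $1$-Lipschitz function of $g$ exceeds its median by $s$ with probability at most $e^{-s^2/2}$.
\item[(b)] (Log-Sobolev and transport inequalities.) $\KL(\nu\|\mu)\le\frac{\sigma^2}2\int|\nabla\log\frac{d\nu}{d\mu}|^2d\nu$ and $W_2(\nu,\mu)^2\le2\sigma^2\KL(\nu\|\mu)$.
\item[(c)] (Anderson; Brascamp--Lieb.) If $A$ is symmetric and convex with nonempty interior, then $\Pr[g\in y+A]\le\Pr[g\in A]$ for all $y$, and $\E[gg^\top\mid g\in A]\preceq I_d$.
\item[(d)] An $n\times d$ standard Gaussian matrix has operator norm above $\sqrt n+\sqrt d+s$ with probability at most $e^{-s^2/2}$.
\end{enumerate}
\end{fact}

\section{Public-Private Learning for Arbitrary Tasks}

Both directions of the characterization are simulations. They preserve the law of the output and make no reference to which outputs are acceptable.

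\begin{theorem}[Privacy implies small Fisher information]\label{thm:lb}
For every $(\eps,\delta)$-DP algorithm with $n$ private samples, there is a $(2n,6n\eps)$-estimator with the same output law on every instance.
\end{theorem}

\begin{theorem}[Small Fisher information implies privacy]\label{thm:ub}
For every $\eta\in(0,1)$ there is $C_\eta$ with the following property. Given a $(t,L)$-estimator and an integer
\begin{equation}\label{eq:n}
n\ge C_\eta\left(t+\frac{L\sqrt{\log n}+\sqrt{t\log(1/\delta)\log n}+\log(1/\delta)}{\eps}\right),
\end{equation}
there is an $(\eps,\delta)$-DP algorithm with $n$ private samples whose output law is within total variation distance $\eta$ of the estimator's on every instance.
\end{theorem}

The proofs are in Appendices~\ref{app:lb} and~\ref{app:ub}. Together they give Theorem~\ref{inf1}.

\begin{theorem}[Characterization]\label{thm:main}
For every task and all $\beta,\eta\in(0,1)$, with $\Psi=\Phi(\beta)+2+\log(1/\delta)/\eps^2$,
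\[
n^*(\beta)\ge\Phi(\beta)/8\qquad\text{and}\qquad n^*(\beta+\eta)=O_\eta\big(\Psi\sqrt{\log\Psi}\big).
\]
\end{theorem}

\begin{proof}
The first bound follows from Theorem~\ref{thm:lb}. For the second, take an estimator with $t+L/\eps\le\Phi(\beta)+1$. Since $\sqrt{t\log(1/\delta)}/\eps\le t+\log(1/\delta)/\eps^2$, the right side of \eqref{eq:n} is $O_\eta(\Psi\sqrt{\log n})$ for $n\ge3$.
\end{proof}

\head{A prior witnesses the lower bound.}
Suppose a task has $k<\infty$ instances and no $(t,L)$-estimator with failure probability $\beta$. To each kernel assign the vector, indexed by instances, with entries $\Pr[\text{fail}]/\beta+\E I_q/L^2$. Since $I_q$ is convex in $q$, the finite vectors that dominate one of these form a convex set, and it misses $(-\infty,1]^k$. A separating hyperplane gives a prior. Mix it with the uniform prior, with weight $1/3$ on the latter. Then every kernel has average entry at least $2/3$. So every kernel with Bayes failure probability at most $\beta/3$ has $\E I_q\ge L^2/3$. This is a Bayesian fingerprinting lemma for the task.

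\section{Public-Private Mean Estimation in Every Norm}\label{sec:norm}

Fix a norm with unit ball $K$, and let $g_K$ be the median of $\|g\|$. The mean $\theta\in\R^d$ is arbitrary, and the public data consists of $m\ge0$ samples from $N(\theta+v,I_d)$ with $\|v\|\le\tau$. For a convex body $A$, define
\[
\lambda_m(A)=\inf_f\frac{\int|\nabla f|^2e^{-m|x|^2/2}\,dx}{\int f^2e^{-m|x|^2/2}\,dx},
\]
where $f\not\equiv0$ is Lipschitz and vanishes outside $A$. Recall $N_m$ from \eqref{eq:N}, and put $m_0=g_K^2/(32\alpha^2)$. Below, $c>0$ denotes an absolute constant.

\begin{theorem}[Lower bounds]\label{thm:normlb}
Suppose an $(\eps,\delta)$-DP algorithm has $\|\hat\theta-\theta\|\le\alpha$ with probability at least $0.999$ on every instance.
\begin{enumerate}
\item For every $\tau\ge0$, either $m>m_0$ or $n\ge cN_m(4\alpha)$.
\item If $\tau\ge6\alpha$, then $n\ge cN_0(\alpha)$.
\end{enumerate}
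\end{theorem}

\begin{theorem}[Upper bounds]\label{thm:normub}
Let $\tau\le\alpha$ and $\beta\in(0,1)$. If $m>m_0$, the public mean has error $O_\beta(\alpha)$ with probability $1-\beta$. If $m\le m_0$, an $(\eps,\delta)$-DP algorithm has error at most $6\alpha$ with probability $1-\beta$ whenever
\[
n\ge C_\beta\left(\frac{g_K^2}{\alpha^2}+\frac{\sqrt{\lambda_m(\alpha K)\log(1/\delta)\log n}+\log(1/\delta)}{\eps}\right).
\]
The algorithm for $m=0$ uses no public data, so it applies for every $\tau$.
\end{theorem}

These two theorems give Theorem~\ref{inf2}. We next evaluate the eigenvalue in two cases. The first recovers and extends the small-shift conclusion of \cite{STU}.

\begin{corollary}[No complementarity]\label{cor:no}
Suppose $K$ has at most the volume of a Euclidean ball of radius $D\sqrt d/g_K$, where $D\ge1$. Under the hypothesis of Theorem~\ref{thm:normlb}, either $m\ge cg_K^2/(D\alpha)^2$ or $n\ge cN_0(\alpha)$. For the $\ell_p$ ball with $p<\infty$, one can take $D=O(\sqrt p)$.
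\end{corollary}

\begin{corollary}[A product law]\label{cor:yes}
Let both distributions have covariance $\operatorname{diag}(j^{-4/3})_{j\le d}$, and measure error and shift in the Euclidean norm. Let $\alpha\le1$, $\tau\le\alpha/6$ and $m\le c/\alpha^2$. Up to factors logarithmic in $n$ and $1/\delta$, the private sample complexity at success probability $0.999$ is
\[
\frac1{\alpha^2}+\frac1{\alpha\eps}\min\left\{d^{1/3},\ \frac1{m\alpha^2}\right\}.
\]
\end{corollary}

For example, take $\eps$ constant. Public data alone requires about $1/\alpha^2$ samples, and private data alone requires at least about $d^{1/3}/\alpha$. Yet $1/\alpha$ public samples and $\widetilde O(1/\alpha^2)$ private samples suffice together, in every dimension. All proofs for this section are in Appendix~\ref{app:norm}.

\section{Public-Private Linear Regression}

In the regression version of a task, the private records are pairs $(a_i,b_i)$ with $a_i\sim N(0,I_d)$ and $b_i\mid a_i\sim N(\ip{a_i}\theta,1)$. The public data remains arbitrary; for example, it may follow a regression with a shifted parameter. Let $n^*_{\rm reg}$ be the private sample complexity. The quantities $\Phi$ and $\Psi$ are those of Theorem~\ref{thm:main}, still defined through $Z\sim N(\theta,I_d/t)$.

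\begin{theorem}[Characterization for regression]\label{thm:reg}
For every task and all $\beta,\eta\in(0,1)$:
\begin{enumerate}
\item $\Phi(\beta+\eta)=O\big(n^*_{\rm reg}(\beta)+d+\log(1/\eta)\big)$.
\item If $|\theta|\le1$ on every instance, then $n^*_{\rm reg}(\beta+\eta)=O_\eta(\Psi\log\Psi)$.
\end{enumerate}
\end{theorem}

The first part simulates a regression dataset from $Z$ using correlated label noise. The second uses rejection sampling on the labels; selecting samples by label to reduce regression to mean estimation appears in robust statistics \cite{DKPP}. The proof is in Appendix~\ref{app:reg}.

\section{Discussion and Limitations}

For Gaussian data, the cost of privacy is set by the Fisher information that an accurate answer must carry. Public data helps to the extent that it lowers this information or the number of samples needed without privacy. The absence of complementarity found in \cite{STU} reflects the geometry of the Euclidean ball, and it can fail once the covariance is anisotropic.

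Our algorithms are not computationally efficient, and we do not know whether the factor $\sqrt{\log n}$ can be removed. Because of its additive term, Theorem~\ref{thm:main} is tight only when $\Phi\gtrsim\log(1/\delta)/\eps^2$, although Section~\ref{sec:norm} avoids this restriction. Finally, the covariance is known. Dimension-free estimation can be impossible without this assumption \cite{Gau}, and a characterization for unknown covariance remains open.

\appendix

\section{From Privacy to Fisher Information}\label{app:lb}

The next lemma allows dependent records. We write $X_{-i}$ for all records except the $i$th.

\begin{lemma}\label{lem:fp}
Let $X$ be a random dataset and $\zeta\in\R^d$ a random vector with $\E[\zeta\mid X_{-i}]=0$ and $\E[\zeta\zeta^\top\mid X_{-i}]\preceq\sigma^2I_d$. Let $Y=M(X)$, where $M$ is $(\eps,\delta)$-DP and uses independent coins. Then $(\E|\E[\zeta\mid Y]|^2)^{1/2}\le4\sigma\eps$.
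\end{lemma}

\begin{proof}
Put $p_y=\Pr[Y=y\mid X]$ and $\bar p_y=\E[p_y\mid X_{-i}]$. Averaging the privacy inequalities over a conditionally independent copy of $X_i$ gives
\[
\sum_y(p_y-e^\eps\bar p_y)_+\le\delta,\qquad\sum_y(e^{-\eps}\bar p_y-p_y)_+\le\delta.
\]
By clipping $p_y$ to $[e^{-\eps}\bar p_y,e^\eps\bar p_y]$, we can write $p_y=\bar p_y+a_y\bar p_y+b_y$, where $|a_y|\le2\eps$, $|b_y|\le p_y+\bar p_y$ and $\sum_y|b_y|\le2\delta$.

Let $s_y=\E[\zeta\mid Y=y]$ and $J=\E|s_Y|^2<\infty$. Then $\E\sum_y\bar p_y|s_y|^2=J$ as well, and $J=\E\sum_yp_y\ip{s_y}\zeta$. The term $\bar p_y$ contributes zero to the last sum. By Cauchy--Schwarz,
\begin{align*}
J&\le2\eps\Big(\E\sum_y\bar p_y\ip{s_y}\zeta^2\Big)^{1/2}+\Big(\E\sum_y|b_y||s_y|^2\Big)^{1/2}\Big(\E\sum_y|b_y||\zeta|^2\Big)^{1/2}\\
&\le2\eps\sigma\sqrt J+\sqrt{2J}\sqrt{2\delta d\sigma^2}\le4\sigma\eps\sqrt J.\qedhere
\end{align*}
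\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $\Gamma=I_n-\mathbf 1\mathbf 1^\top/(2n)$, so $\Gamma^{-1}=I_n+\mathbf 1\mathbf 1^\top/n$. On input $(z,w)$, draw $(\xi_1,\dots,\xi_n)\sim N(0,\Gamma\otimes I_d)$, set $X_i=z+\xi_i$, and output $Y=M(X,w)$. This defines a smooth kernel $q$. If $z\sim N(\theta,I_d/(2n))$, the $X_i$ are i.i.d.\ $N(\theta,I_d)$, so the output law is correct.

For fixed $(z,w)$, the score of $X$ with respect to $z$ is $\sum_i\zeta_i$, where $\zeta_i=\sum_j(\Gamma^{-1})_{ij}\xi_j$. Hence $I_q(z,w)=\E|\sum_i\E[\zeta_i\mid Y]|^2$. Each $\zeta_i$ is centered, is independent of $X_{-i}$, and has covariance $(1+1/n)I_d$. Lemma~\ref{lem:fp} and the triangle inequality give $\sqrt{I_q}\le4\sqrt2\,n\eps\le6n\eps$.
\end{proof}

\section{From Fisher Information to Privacy}\label{app:ub}

This appendix proves Theorem~\ref{thm:ub}. We fix the public input and omit it from the notation until the last step. We also discard outputs with $q_y\equiv0$.

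\medskip\noindent\textbf{Setup.} Define
\[
\gamma=\frac\eta{100},\quad\eps_0=\frac\eps8,\quad j_0=\Big\lceil\frac{\log(1/\gamma)}{\eps_0}\Big\rceil,\quad\kappa=\frac\gamma{4j_0},\quad r=\Big\lceil\frac2{\eps_0}\log\frac6{\gamma^2\delta}\Big\rceil,
\]
\[
\Lambda=\frac{\kappa n}{16\sqrt{\log n}},\qquad\rho_j=\frac{8j\sqrt{\log n}}n,\qquad R=\rho_{6r},\qquad T^*=\frac{\gamma\delta e^{\eps_0r}}3.
\]
Then $\kappa\le\eps_0/400$, $j_0\le r$ and $\Lambda\rho_j=\kappa j/2$. Also $\kappa=\Theta_\eta(\eps)$ and $r=O_\eta(\log(1/\delta)/\eps)$. So for large enough $C_\eta$, condition \eqref{eq:n} implies
\begin{equation}\label{eq:cond}
n\ge\max\{4t,\ 12r,\ 1/\gamma\},\qquad\Lambda\ge4L/\sqrt\gamma,\qquad\Lambda\ge4Rt.
\end{equation}

\noindent\textbf{Weights.} For $0\le j\le6r$, let $s_j=1/t-1/(n-j)\ge1/(2t)$ and
\[
F_y^j=P_{s_j}q_y,\qquad G_y^j(x)=\min_{|u|\le R}e^{\Lambda|u|}F_y^j(x+u)\le F_y^j(x).
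\]
For $V\subseteq[n]$ of size $n-j$, let $\bar X_V$ be the mean of its records. Write $F_y(V)=F_y^j(\bar X_V)$ and $G_y(V)=G_y^j(\bar X_V)$. Note that $\sum_yF_y(V)=1$. On Gaussian data, $\E F_y(V)=P_{1/t}q_y(\theta)$, which is the probability that the estimator outputs $y$. For $U\subseteq[n]$ with $|U|\ge n-6r$, put
\[
h_y(U)=\min_{V\subseteq U,\ |V|\ge n-6r}e^{\kappa|U\setminus V|}G_y(V),
\]
and define
\[
\omega_y(X)=\max_{|U|\ge n-r}e^{-\eps_0(n-|U|)}h_y(U),\qquad T_j(X)=\sum_y\max_{|U|\ge n-j}h_y(U).
\]
The sums are finite, because $h_y(U)\le F_y(U)$ and there are finitely many $U$. Set $\omega_\perp=\gamma$, and let $\pi_X$ be the distribution on $\mathcal Y\cup\{\perp\}$ proportional to $\omega(X)$.

\medskip\noindent\textbf{Algorithm.} Let $k(X)$ be the least $k\in\{0,\dots,r-1\}$ with $e^{\kappa k}T_{r+k}(X)>T^*$, or $r$ if there is none. If $k(X)+\mathrm{Lap}(2/\eps)>r/2$, output a sample from $\pi_X$. Otherwise output $\perp$.

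\subsection{Privacy}

\begin{lemma}\label{lem:priv}
The algorithm is $(\eps,\delta)$-DP.
\end{lemma}

\begin{proof}
Let $X,X'$ differ in record $i$. For $|U|>n-6r$ the definition gives $h_y(U)\le e^\kappa h_y(U\setminus\{i\})$, and the right side is the same for $X$ and $X'$. Hence $T_j(X)\le e^\kappa T_{j+1}(X')$ for $j<6r$. It follows that $k(X')\le k(X)+1$, and by symmetry $|k(X)-k(X')|\le1$. So the test is $\eps/2$-DP.

If $k(X)$ or $k(X')$ is zero, each run passes the test with probability at most $\frac12e^{-(r/2-1)\eps/2}\le\delta$, and we are done.

Otherwise $T_r(X),T_r(X')\le T^*$. Consider the set $U$ that attains $\omega_y(X)$. If $|U|>n-r$, then $U\setminus\{i\}$ is admissible for $X'$, so $\omega_y(X)\le e^{\eps_0+\kappa}\omega_y(X')$. The remaining $y$ have total weight at most $e^{-\eps_0r}T^*=\gamma\delta/3$. Thus for every set $S$ of outputs,
\[
\sum_{y\in S}\omega_y(X)\le e^{2\eps_0}\sum_{y\in S}\omega_y(X')+\gamma\delta/3,
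\]
and the same holds with $X,X'$ exchanged. Both total weights are at least $\gamma$, so their ratio is at most $e^{2\eps_0}+\delta/3$. Therefore
\[
\pi_X(S)\le e^{2\eps_0}(e^{2\eps_0}+\delta/3)\pi_{X'}(S)+\delta/3\le e^{\eps/2}\pi_{X'}(S)+\delta.
\]
Composition with the test finishes the proof.
\end{proof}

\subsection{Upper bound on the weights}

From now on the records are i.i.d.\ $N(\theta,I_d)$.

\begin{lemma}[Three-point inequality]\label{lem:three}
Let $Z_0,Z_1,Z_2$ be i.i.d.\ with law $\mu=N(x,\sigma^2I_d)$. Let $F=F_y^j$, $G=G_y^j$ and $0\le\rho\le R$. Then
\[
\E\big(\min\{G(Z_1),G(Z_2)\}-e^{\Lambda\rho}F(Z_0)\big)_+\le e^{-\rho^2/4\sigma^2}\,\E F(Z_0).
\]
\end{lemma}

\begin{proof}
By the definition of $G$, the sets $A_v=\{G>v\}$ and $B_v=\{e^{\Lambda\rho}F\le v\}$ are at distance at least $\rho$. The left side equals $\int_0^\infty\mu(A_v)^2\mu(B_v)\,dv$. By Fact~\ref{fact}(a), this is at most $e^{-\rho^2/4\sigma^2}\int_0^\infty\mu(A_v)\,dv$. The last integral is $\E G(Z_0)\le\E F(Z_0)$.
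\end{proof}

\begin{lemma}\label{lem:mass}
For $1\le j\le2r$, we have $\E T_j\le(1+1/n)e^{4\kappa j}$.
\end{lemma}

\begin{proof}
Let $V_0=[n]\setminus[3j]$. Given $U$ with $|U|\ge n-j$, let $B_0=V_0\setminus U$, so $|B_0|\le j$. Since $|U\cap[3j]|\ge2j$, we can fix disjoint sets $B_1,B_2\subseteq U\cap[3j]$, each of size $|B_0|$. For $a=1,2$ let $V_a=(V_0\setminus B_0)\cup B_a$. These are subsets of $U$ of size $n-3j$. Hence
\[
h_y(U)\le e^{3\kappa j}\min\{G_y(V_1),G_y(V_2)\}\le e^{3\kappa j}\big(e^{\Lambda\rho_j}F_y(V_0)+E_y(U)\big),
\]
where $E_y(U)=(\min\{G_y(V_1),G_y(V_2)\}-e^{\Lambda\rho_j}F_y(V_0))_+$.

If $B_0$ is empty, then $E_y(U)=0$. Otherwise condition on the records in $V_0\setminus B_0$. The means of $V_0,V_1,V_2$ are then i.i.d.\ spherical Gaussians with variance $|B_0|/(n-3j)^2\le4j/n^2$. Applying Lemma~\ref{lem:three} and summing over $y$ gives
\[
\E\sum_yE_y(U)\le\exp\big(-\rho_j^2n^2/(16j)\big)=n^{-4j}.
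\]
There are at most $n^{2j}$ sets $U$, and $V_0$ does not depend on $U$. Thus $\E T_j\le e^{3\kappa j}(e^{\kappa j/2}+n^{-2j})$.
\end{proof}

\begin{corollary}\label{cor:mass}
We have $\E\sum_{y\in\mathcal Y}\omega_y\le1+4\gamma$, and the test fails with probability at most $2\gamma$.
\end{corollary}

\begin{proof}
Group the sets $U$ by an interval $[(a-1)j_0,aj_0]$ that contains $n-|U|$. Since $e^{-\eps_0j_0}\le\gamma$, $4\kappa j_0=\gamma$ and $1/n\le\gamma\le1/100$,
\[
\E\sum_y\omega_y\le\sum_{a=1}^{\lceil r/j_0\rceil}\gamma^{a-1}\E T_{aj_0}\le\frac{(1+\gamma)e^\gamma}{1-\gamma e^\gamma}\le1+4\gamma.
\]
By Markov's inequality,
\[
\Pr[k(X)<r]\le\Pr[e^{\kappa r}T_{2r}>T^*]\le\frac{2e^{9\kappa r}}{T^*}\le\frac{6e^{-\eps_0r/2}}{\gamma\delta}\le\gamma.
\]
When $k(X)=r$, the test fails with probability $\frac12e^{-r\eps/4}\le\gamma$.
\end{proof}

\subsection{Lower bound on the weights}

We use two properties of Gaussian smoothing. First, Cauchy--Schwarz gives
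\begin{equation}\label{eq:cs}
|\nabla F_y^j|^2/F_y^j\le P_{s_j}\big(|\nabla q_y|^2/q_y\big).
\end{equation}
(The identity $\nabla P_{s_j}q_y=P_{s_j}\nabla q_y$ holds wherever the right side of \eqref{eq:cs} is finite.) Second, $\log F_y^j(z)+|z|^2/(2s_j)$ is the logarithm of a Laplace transform, so it is convex. For $|v|\le2R$, condition \eqref{eq:cond} gives $|v|^2/(2s_j)\le2Rt|v|\le\Lambda|v|/2$. Therefore
\begin{equation}\label{eq:semi}
|\nabla\log F_y^j(z)|\le\Lambda/2\quad\Longrightarrow\quad F_y^j(z+v)\ge e^{-\Lambda|v|}F_y^j(z)\ \text{ for all }|v|\le2R.
\end{equation}
Write $\bar X=\bar X_{[n]}$, and define $L_y(x)^2=P_{s_0}(|\nabla q_y|^2/q_y)(x)/F_y^0(x)$.

\begin{lemma}\label{lem:low}
If $L_y(x)\le\Lambda/4$, then $\Pr[h_y([n])<F_y^0(x)\mid\bar X=x]\le1/n$.
\end{lemma}

\begin{proof}
Drop the subscript $y$. We must show that with conditional probability $1-1/n$, every $V$ of size $n-j\ge n-6r$ has $e^{\kappa j}G(V)\ge F^0(x)$. For $j=0$, inequality \eqref{eq:cs} gives $|\nabla\log F^0(x)|\le\Lambda/4$, so the claim follows from \eqref{eq:semi}.

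Let $j\ge1$. The vector $\bar X_V-\bar X$ is a centered Gaussian independent of $\bar X$. So the conditional law of $\bar X_V$ is
\[
\mu=N(x,\sigma^2I_d),\qquad\sigma^2=\frac1{n-j}-\frac1n=s_0-s_j\le\frac{2j}{n^2}.
\]
Since $P_{\sigma^2}F^j=F^0$, the measure $d\nu=(F^j/F^0(x))\,d\mu$ is a probability measure. By \eqref{eq:cs} and Fact~\ref{fact}(b),
\[
\int|\nabla\log F^j|^2d\nu\le L_y(x)^2\le\frac{\Lambda^2}{16},\qquad\KL(\nu\|\mu)\le\frac{j\Lambda^2}{16n^2}\le\frac{\kappa^2j}{4096}.
\]
Define
\[
A=\big\{z:\ |\nabla\log F^j(z)|\le\Lambda/2\ \text{ and }\ F^j(z)\ge e^{-\kappa j/2}F^0(x)\big\}.
\]
By Markov's inequality, the first condition fails with $\nu$-probability at most $1/4$. The set $B$ on which the second fails has $\mu(B)\ge e^{\kappa j/2}\nu(B)$. Pinsker's inequality then gives
\[
(\kappa j/2)\,\nu(B)\le\mu(B)-\nu(B)\le\kappa\sqrt j/64,
\]
so $\nu(B)\le1/32$. Thus $\nu(A)\ge1/2$. Data processing gives $\nu(A)\log(1/\mu(A))\le\KL(\nu\|\mu)+\log2$, and so $\mu(A)\ge e^{-j}/4$. By Fact~\ref{fact}(a),
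\[
\mu\{\dist(\cdot,A)\ge\rho_j\}\le4e^je^{-\rho_j^2/4\sigma^2}\le4e^jn^{-8j}\le4n^{-7j}.
\]
There are at most $n^j$ sets of size $n-j$, and $\sum_{j\ge1}4n^{-6j}\le1/n$. So with probability at least $1-1/n$, each $V$ has a point $z$ in the corresponding set $A$ with $|\bar X_V-z|\le\rho_j\le R$. For every $|u|\le R$, \eqref{eq:semi} then gives
\[
e^{\Lambda|u|}F^j(\bar X_V+u)\ge e^{-\Lambda\rho_j}F^j(z)\ge e^{-\kappa j}F^0(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Privacy is Lemma~\ref{lem:priv}. For accuracy, fix an instance and let expectations also average over $W$. Put $f_y=F_y^0(\bar X)$ and $f_\perp=0$. Then $f$ is a probability vector, $\E f$ is the output law of the estimator, and
\[
\E\sum_yf_yL_y(\bar X)^2=\E I_q(Z,W)\le L^2.
\]
Since $\omega_y\ge h_y([n])$, Markov's inequality and Lemma~\ref{lem:low} give
\[
\E\sum_y(f_y-\omega_y)_+\le16L^2/\Lambda^2+1/n\le2\gamma.
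\]
With Corollary~\ref{cor:mass}, this yields $\E\sum_{y\in\mathcal Y}(\omega_y-f_y)_+\le6\gamma$. Including $\perp$, we get $\E\|\omega-f\|_1\le9\gamma$. Normalizing $\omega$ moves it by $|\|\omega\|_1-1|\le\|\omega-f\|_1$ in $\ell_1$. Hence $\E\,\mathrm{TV}(\pi_X,f)\le9\gamma$. The test adds at most $2\gamma$, and $11\gamma\le\eta$.
\end{proof}

\section{Proofs for Mean Estimation}\label{app:norm}

\subsection{Useful lemmas}

Let $b_K=\max_{|u|=1}\|u\|$. Some unit vector $e$ satisfies $\|x\|\ge b_K|\ip ex|$ for all $x$. Comparing medians gives $b_K\le\frac32g_K$. By Fact~\ref{fact}(a), $\|g\|=O_\beta(g_K)$ with probability $1-\beta$.

We have $\lambda_0(\alpha K)=\lambda_0(K)/\alpha^2$, and $\lambda_m(A)$ is continuous in $m\ge0$ because $A$ is bounded. We will use the cutoff $\chi(x)=\min\{1,(2-\|x\|/\alpha)_+\}$. It equals $1$ on $\alpha K$, vanishes outside $2\alpha K$, and satisfies $|\nabla\chi|\le(b_K/\alpha)\mathbf 1[\|x\|>\alpha]$ almost everywhere.

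\begin{lemma}\label{lem:eig}
For all $\alpha>0$, $m\ge0$ and $y\in\R^d$:
\begin{enumerate}
\item[(a)] $\lambda_m(\alpha K)\ge\lambda_0(\alpha K)-md/2$.
\item[(b)] $\lambda_m(y+\alpha K)\ge\lambda_m(2\alpha K)$.
\item[(c)] If $m\le g_K^2/(2\alpha^2)$, then $\lambda_m(\alpha K)\ge g_K^2/(2\alpha^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $f=e^{m|x|^2/4}u$ with $\int u^2=1$. Integration by parts turns the Rayleigh quotient into
\[
\int|\nabla u|^2+\frac{m^2}4\int|x|^2u^2-\frac{md}2.
\]
This proves (a). Translating $u$ so that $u^2$ has barycenter $0$ does not increase this expression, and it moves a support inside $y+\alpha K$ into $2\alpha K$. This proves (b).

For (c), let $H$ be the Markov operator at time $s=\alpha^2/g_K^2$ of the diffusion with generator $\Delta-m\,x\cdot\nabla$. It is self-adjoint for the weight $e^{-m|x|^2/2}$, which we use in all inner products. Its transition laws are spherical Gaussians of variance $(1-e^{-2ms})/m$, or $2s$ if $m=0$. This is at least $s$, because $ms\le1/2$. By Fact~\ref{fact}(c), $H\mathbf 1_{\alpha K}\le\Pr[\|g\|\le g_K]=1/2$. For $f$ supported in $\alpha K$, symmetry and $2ab\le a^2+b^2$ give
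\[
\ip f{Hf}\le\ip{f^2}{H\mathbf 1_{\alpha K}}\le\tfrac12\ip ff.
\]
The spectral theorem and $1-e^{-a}\le a$ give $\ip ff-\ip f{Hf}\le s\ip{\nabla f}{\nabla f}$. So the quotient is at least $1/(2s)$.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:normlb}]
Let $\beta_0=10^{-3}$. For an $(\eps,\delta)$-DP algorithm with fixed public input, let $p_y(\theta)$ be the probability of output $y$. It is smooth, and it is either positive everywhere or identically zero. Lemma~\ref{lem:fp} with $\zeta=X_i-\theta$ gives
\begin{equation}\label{eq:hel}
\sum_y|\nabla\sqrt{p_y}|^2\le(2n\eps)^2\quad\text{for all }\theta.
\end{equation}

\emph{Part 1.} Assume $m\le m_0$. Take $v=0$ and the prior $\theta\sim N(0,I_d/\iota)$, where we will let $\iota\downarrow0$. The posterior given all the data is Gaussian with precision $n+m+\iota$. By Fact~\ref{fact}(c), success with probability above $1/2$ requires $\alpha\sqrt{n+m+\iota}\ge g_K$. Hence $n\ge g_K^2/(2\alpha^2)$.

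Next fix public data for which the conditional failure probability is at most $\beta_0$. Translate the parameter and the outputs so that the posterior given this data is $N(0,I_d/(m+\iota))$. Let $f_y(\theta)=\sqrt{p_y(\theta)}\,\chi(\theta-y)$, which is supported in $y+2\alpha K$. Under this posterior, \eqref{eq:hel} and the triangle inequality give
\[
\sum_y\E f_y^2\ge1-\beta_0,\qquad\Big(\sum_y\E|\nabla f_y|^2\Big)^{1/2}\le2n\eps+\sqrt{\beta_0}\,b_K/\alpha.
\]
Apply Lemma~\ref{lem:eig}(b) to each $f_y$ and let $\iota\downarrow0$. With $\lambda=\lambda_m(4\alpha K)$, we obtain
\[
\sqrt{(1-\beta_0)\lambda}\le2n\eps+\sqrt{\beta_0}\,b_K/\alpha.
\]
Lemma~\ref{lem:eig}(c) at radius $4\alpha$ gives $b_K/\alpha\le9\sqrt\lambda$. So $2n\eps\ge0.7\sqrt\lambda$.

\emph{Part 2.} Restrict to $\theta\in6\alpha K$ and $v=-\theta$. The public data then has a fixed law, and we treat it as part of the algorithm's coins. Put $\lambda=\lambda_0(\alpha K)$. Choose a Lipschitz $\psi$ supported in $6\alpha K$ with $\int\psi^2=1$ and $\int|\nabla\psi|^2\le\lambda/25$. Repeat the last computation with Lebesgue measure and $f_y=\psi\sqrt{p_y}\,\chi(\cdot-y)$. Since $\lambda_0(y+2\alpha K)=\lambda/4$,
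\[
\tfrac12\sqrt{(1-\beta_0)\lambda}\le\tfrac15\sqrt\lambda+2n\eps+\sqrt{\beta_0}\,b_K/\alpha.
\]
Lemma~\ref{lem:eig}(c) gives $b_K/\alpha\le2.2\sqrt\lambda$, so $2n\eps\ge0.2\sqrt\lambda$.

It remains to prove $n\ge cg_K^2/\alpha^2$. By sufficiency, the algorithm can be run from one observation of precision $n$. Rescale and recenter it. Given a point within $6\alpha2^j$ of $\theta$ and a fresh observation of precision $n4^{-j}$, it returns a point within $\alpha2^j$ of $\theta$ with probability $1-\beta_0$.

Make $2j+1$ independent runs, and select an output that is within $2\alpha2^j$ of a majority of the outputs. Except with probability $(4\beta_0)^{j+1/2}$, a majority of the runs succeed. The selected point is then within $3\alpha2^j=6\alpha2^{j-1}$ of $\theta$. Chain these steps for $j=J,\dots,0$. The total precision is at most $n\sum_j(2j+1)4^{-j}\le3n$. The final error is at most $3\alpha$ with probability at least $0.9$, for every $\theta\in6\alpha2^JK$.

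For large $J$ this set has mass at least $0.9$ under $N(0,I_d/\iota)$. The first argument of Part 1 now gives $3\alpha\sqrt{3n+\iota}\ge g_K$ for every $\iota>0$.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:normub}]
If $m>m_0$, the error of the public mean is at most $\tau+\|g\|/\sqrt m=O_\beta(\alpha)$. So assume $m\le m_0$, and put $\lambda=\lambda_m(\alpha K)$. Choose $t=O_\beta(g_K^2/\alpha^2)$ with $t\ge m$ and $\Pr[\|Z-\theta\|>\alpha]\le\beta/2$. By Lemma~\ref{lem:eig}(c), $t=O_\beta(\lambda)$. By Theorem~\ref{thm:ub}, it suffices to construct a $(t,6\sqrt\lambda)$-estimator whose output is always within $5\alpha$ of $Z$.

We construct an output in $\R^d$ within $4\alpha$ of $Z$, and round it to $\mathbb Q^d$ with error at most $\alpha$. By Cauchy--Schwarz, rounding does not increase Fisher information. Let $\psi\in H_0^1(\alpha K)$ be the nonnegative first eigenfunction, extended by zero. It is even, because the first eigenvalue is simple. Since $\psi^2\in W^{1,1}$ has compact support, its convolution with any bounded function is $C^1$. So the rounded kernels below are locally Lipschitz.

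If $m=0$, normalize $\int\psi^2=1$ and add noise of density $\psi^2$ to $Z$. The Fisher information has trace $4\lambda$.

Now let $m>0$. Let $\varphi$ be the density of $N(0,I_d/m)$, and normalize $\int\psi^2\varphi=1$. For $a\in\R^d$, let $p_a$ be the density in $u$ proportional to $\varphi(u)\psi(a-u)^2$. Its score in $a$ is the centered version of $2(\nabla\psi/\psi)(a-u)$. Writing $\varphi_a(x)=\varphi(x-a)$, the trace of its Fisher information is therefore at most $4\int|\nabla\psi|^2\varphi_a/\int\psi^2\varphi_a$.

Test the eigenvalue equation against $\psi e^{m\ip ax}$ and integrate by parts. This gives
\[
\int|\nabla\psi|^2\varphi_a=\lambda\int\psi^2\varphi_a-\frac m2\int\ip a{\nabla(\psi^2)}\varphi_a=\int\Big(\lambda+\frac{m^2}2\big(|a|^2-\ip ax\big)\Big)\psi^2\varphi_a.
\]
Since $\psi$ is even, $\int\ip ax\psi^2\varphi_a\ge0$. So the trace is at most $4\lambda+2m^2|a|^2$.

Let $\bar W$ be the public mean and $\Pi$ the Euclidean projection onto $3\alpha K$. The estimator computes
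\[
a=(Z-\bar W)-\Pi(Z-\bar W),
\]
draws $u\sim p_a$, and outputs $\bar W+u$. This is within $\|u-a\|+3\alpha\le4\alpha$ of $Z$. The map $Z\mapsto a$ is $1$-Lipschitz, so $I_q\le4\lambda+2m^2|a|^2$.

Finally, $Z-\bar W=g/\sqrt t+g'/\sqrt m-v$ with standard Gaussians $g,g'$ and $v\in\alpha K$. Since $t\ge m$,
\[
|a|=\dist(Z-\bar W,3\alpha K)\le\dist(g/\sqrt m,\alpha K)+\dist(g'/\sqrt m,\alpha K).
\]
The density $\psi^2\varphi$ is supported in $\alpha K$. By Fact~\ref{fact}(b),
\[
\E\dist(g/\sqrt m,\alpha K)^2\le W_2(\psi^2\varphi,\varphi)^2\le4\lambda/m^2.
\]
Thus $\E|a|^2\le16\lambda/m^2$ and $\E I_q\le36\lambda$.
\end{proof}

\subsection{Evaluating the eigenvalue}

\begin{lemma}\label{lem:ell}
Let $\|x\|^2=\sum_j\sigma_j^2x_j^2$ with $\sigma_1\ge\dots\ge\sigma_d>0$. For $1\le k\le d$, put $S_k=\sum_{j\le k}\sigma_j$.
\begin{enumerate}
\item[(a)] If $3m\alpha^2\le\sigma_kS_k$, then $\lambda_m(\alpha K)\ge S_k^2/(12\alpha^2)$.
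\item[(b)] If $\sum_{j>k}\sigma_j^2\le m\alpha^2/16$, then $\lambda_m(\alpha K)\le32S_k^2/\alpha^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
All integrals carry the weight $e^{-m|x|^2/2}$. For (a), put $J_j=\sigma_jS_k/(3\alpha^2)\ge m$ for $j\le k$. Expanding $\int(\partial_jf+J_jx_jf/2)^2\ge0$ and integrating by parts gives
\[
\int(\partial_jf)^2\ge\int\Big(\frac{J_j}2-\Big(\frac{J_jm}2+\frac{J_j^2}4\Big)x_j^2\Big)f^2\ge\int\Big(\frac{J_j}2-\frac34J_j^2x_j^2\Big)f^2.
\]
Sum over $j\le k$ and use $\|x\|\le\alpha$ on the support of $f$.

For (b), put $J_j=16\sigma_jS_k/\alpha^2$ and $f_0=\exp(-\sum_{j\le k}J_jx_j^2/4)$. Under the Gaussian law proportional to $f_0^2e^{-m|x|^2/2}$, we have $\E\|x\|^2\le\alpha^2/8$ and $\E|\nabla\log f_0|^2\le4S_k^2/\alpha^2$. The function $f=f_0\chi(2x)$ is supported in $\alpha K$. Markov's inequality gives $\int f^2\ge\frac12\int f_0^2$, and the triangle inequality gives $\int|\nabla f|^2\le(2S_k/\alpha+2\sigma_1/\alpha)^2\int f_0^2$.
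\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:no}]
By the Faber--Krahn inequality, the Euclidean ball minimizes $\lambda_0$ among bodies of a given volume. Lemma~\ref{lem:ell}(a) with $\sigma_j=1$, $m=0$ and $k=d$ then gives $\lambda_0(4\alpha K)\ge dg_K^2/(192D^2\alpha^2)$. If $m\le g_K^2/(192D^2\alpha^2)$, Lemma~\ref{lem:eig}(a) gives $\lambda_m(4\alpha K)\ge\lambda_0(\alpha K)/32$. Now apply Theorem~\ref{thm:normlb}. The $\ell_p$ ball has volume radius $O(d^{1/2-1/p})$ and $g_K=O(\sqrt p\,d^{1/p})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:yes}]
Whitening gives the norm of Lemma~\ref{lem:ell} with $\sigma_j=j^{-2/3}$. Here
\[
g_K=\Theta(1),\qquad k^{1/3}\le S_k\le3k^{1/3},\qquad\sum_{j>k}\sigma_j^2\le3k^{-1/3}.
\]
For $m\alpha^2\le1/3$, use (a) with $k=\min\{d,\lfloor(3m\alpha^2)^{-3}\rfloor\}$ and (b) with $k=\min\{d,\lceil(48/(m\alpha^2))^3\rceil\}$, taking $k=d$ if $m=0$. This gives
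\[
\sqrt{\lambda_m(\alpha K)}=\Theta\big(\alpha^{-1}\min\{d^{1/3},1/(m\alpha^2)\}\big).
\]
Changing $\alpha$ by a constant factor changes this by a constant factor. Apply Theorem~\ref{thm:normlb} at $\alpha$ and Theorem~\ref{thm:normub} at $\alpha/6$.
\end{proof}

\section{Proofs for Linear Regression}\label{app:reg}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
\emph{Part 1.} Let $M$ use $n$ records, and put $t=2(\sqrt n+\sqrt d+\sqrt{2\log(1/\eta)})^2$. On input $z$, draw an $n\times d$ standard Gaussian matrix $A$ with rows $a_i$, conditioned on $A^\top A\preceq(t/2)I_d$. Draw $\xi\sim N(0,\Gamma)$, where $\Gamma=I_n-AA^\top/t\succeq I_n/2$. Run $M$ with covariates $A$ and labels $b=Az+\xi$.

If $z\sim N(\theta,I_d/t)$, then $b\mid A\sim N(A\theta,I_n)$. By Fact~\ref{fact}(d), the simulated data is within total variation distance $\eta$ of true regression data.

For fixed $z$, the score is $\sum_i\zeta_i$ with $\zeta_i=(\Gamma^{-1}\xi)_i\,a_i$. Given $A$ and $b_{-i}$, the scalar $(\Gamma^{-1}\xi)_i$ is centered with variance $(\Gamma^{-1})_{ii}\le2$. The law of $b_{-i}$ given $A$ does not depend on $a_i$. So given the other records, $a_i$ is a standard Gaussian conditioned on a symmetric convex set. By Fact~\ref{fact}(c), its second moment is at most $I_d$. Lemma~\ref{lem:fp} applies with $\sigma^2=2$, and we obtain a $(t,6n\eps)$-estimator.

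\emph{Part 2.} Take $N$ records and let $s=1/(8\sqrt{\log N})$. Accept each record $(a,b)$ independently with probability $\min\{1,e^{sb}/2\}$. Keep the first $n=\lfloor N/8\rfloor$ accepted covariates, pad with zeros if necessary, and permute them at random. With the coins of the other records fixed, changing one record changes this multiset by at most one replacement. So applying an $(\eps,\delta)$-DP algorithm to the result is $(\eps,\delta)$-DP.

The pair $(a,b)$ is jointly Gaussian, with $\operatorname{Cov}(a,b)=\theta$ and $\operatorname{Var}b\le2$. Tilting its law by $e^{sb}$ preserves the covariance. Under the tilted law, $a\sim N(s\theta,I_d)$ and $\E b\le2s$. The law of an accepted record is the tilted law reweighted by a factor in $[0,1]$ that equals $1$ unless $b>(\log2)/s$. The two laws therefore differ in total variation by at most the tilted probability of this event, which is at most $e^{-1/(16s^2)}=N^{-4}$.

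Each record is accepted with probability at least $1/4$. Hence the new dataset is within total variation distance $N^{-3}+e^{-N/32}$ of $n$ independent samples from $N(s\theta,I_d)$.

Take a $(t,L)$-estimator $q$ with $t+L/\eps\le\Phi(\beta)+1$. The kernel $q(z/s,w)$ is a $(t/s^2,L/s)$-estimator for the mean $s\theta$, with the same output law. Apply Theorem~\ref{thm:ub} to it with error $\eta/2$. The right side of \eqref{eq:n} is $O_\eta(\Psi\log N)$, so $N=O_\eta(\Psi\log\Psi)$ suffices.
\end{proof}

\end{document}
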